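# Global Convergence of the Levenberg-Marquardt SQP Method for Ill-Posed Semilinear Cauchy Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Levenberg-Marquardt SQP method of Burger and Mühlhuber is a globally convergent regularization method for a class of nonlinear, exponentially ill-posed identification problems. The state equation is $u'+Au=g(t,u)$, where $A$ is a fixed self-adjoint operator, not necessarily semibounded, and $g$ is globally Lipschitz with a superlinear Taylor remainder. Boundary values at one end of the interval are identified from Cauchy data at the other.

With full steps and geometrically decreasing penalty parameters, the iteration converges from every initial guess. Any ratio of decrease is allowed if the Taylor remainder grows sublinearly at infinity, as it does after a cut-off. Otherwise we require the ratio to lie below a threshold that does not depend on the initial guess. No tangential cone condition, source condition or parameter-to-state map is needed, and the algorithm contains no Carleman weight. For smoothness of order at most one with respect to $A$, the rates are of optimal order. The results apply to semilinear elliptic Cauchy problems in cylinders and in smooth doubly connected plane domains, and to backward reaction-diffusion systems.

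**Keywords:** Sequential Quadratic Programming, Iterative Regularization, Global Convergence, Ill-Posed Cauchy Problems, Carleman Estimates.

**AMS Subject Classification:** 35R30, 35R25, 65J20, 90C55

## 1 Introduction

Newton-type methods are a standard tool for parameter identification, but their convergence theory for ill-posed problems has two well-known restrictions (cf. [14]). The initial guess has to be close to the solution, and the problem has to satisfy a nonlinearity condition that is rarely available for boundary measurements.

Burger and Mühlhuber [5] proposed to iterate on the pair of state and parameter, imposing only the linearized state equation in each step. They proved local convergence of this *Levenberg-Marquardt SQP method* (LMSQP) under a condition of tangential cone type. In their experiments it behaved like the classical Levenberg-Marquardt method, which follows the feasible path. This leaves open whether an infeasible iteration has better convergence properties, in addition to its computational advantages.

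We prove that it does for semilinear Cauchy problems. Let the penalty parameters be $\beta_k=\beta_0\rho^k$. Suppose that the boundary conditions and the nonlinearity satisfy Assumptions 1 and 2 below, and that either the Taylor remainder grows sublinearly or $\rho$ is below a fixed threshold. Then, *for every initial guess*, the iterates computed from data with noise level $\delta$ satisfy

$$\|q_k-\hat q\|+\max_{0\le t\le1}\beta_k^{-t/2}\|u_k(t)-\hat u(t)\|\le\vartheta_k+C\frac{\delta}{\sqrt{\beta_k}},\qquad \vartheta_k\to0, \tag{1.1}$$

as long as $\delta^2\le\beta_k$. This is the form of the error bound for a linear problem. The class contains problems that violate the tangential cone condition, and problems on which the feasible-path method oscillates forever.

The proof rests on two observations. First, since the linearized equation is imposed exactly, the step does not depend on the norm in which that equation is measured. We may therefore use the Carleman weight $\beta_k^{-t/2}$ in the analysis, although it does not appear in the algorithm. Second, with this weight a sublinear Taylor remainder matters only in a thin layer, where the bound for the state error passes from large to small values. The width of that layer does not depend on the size of the initial error.

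Section 2 introduces the method and shows that its steps are well-defined. Section 3 contains the convergence analysis. Applications are given in Section 4, a comparison with the feasible path in Section 5, and the limits of the results are discussed in Section 6.

### 1.1 Notations and Definitions

Let $H,Q,Z$ be real separable Hilbert spaces and let $A$ be self-adjoint in $H$. We write $P_J$ for the spectral projection of $A$ associated with an interval $J$, and set

$$P_-=P_{(-\infty,0]},\qquad X=C([0,1];H),\qquad Y=L^1(0,1;H).$$

For $f\in Y$, a function $v\in X$ is a *solution* of $v'+Av=f$ if, for every bounded $J$, the function $P_Jv$ is absolutely continuous and solves the projected equation. By exhausting an unbounded interval with bounded ones we obtain

$$P_Jv(t)=e^{(t_0-t)A}P_Jv(t_0)+\int_{t_0}^te^{(s-t)A}P_Jf(s)\,ds \tag{1.2}$$

if $J$ is bounded below and $t_0\le t$, or if $J$ is bounded above and $t_0\ge t$.

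The state equation is

$$u'+Au=g(t,u),\qquad Tu(0)=q,\qquad u(1)\in b+H_1. \tag{1.3}$$

Here $T:H\to Q$ is bounded and linear. The element $b\in H$ and the closed subspace $H_1\subset H$ describe a known boundary condition. We assume that $(\hat u,\hat q)\in X\times Q$ solves (1.3), and we want to identify it from data $z^\delta$ with

$$\|z^\delta-z\|\le\delta,\qquad z=E\hat u(1), \tag{1.4}$$

where $E:H\to Z$ is bounded and linear. We do not assume that (1.3) is uniquely solvable for given $q$. In elliptic problems $t$ is a space variable.

For $\tau\in\mathbb R$ we use the weighted norms

$$\|v\|_\tau=\max_{0\le t\le1}e^{\tau t}\|v(t)\|,\qquad |f|_\tau=\int_0^1e^{\tau t}\|f(t)\|\,dt .$$

### 1.2 Local and Global Convergence Results

If the state can be eliminated, one obtains an equation $F(q)=z$. The usual convergence proofs (cf. [8, 9, 14]) assume the *tangential cone condition*

$$\|F(\tilde q)-F(q)-F'(q)(\tilde q-q)\|\le c_{tc}\|F(\tilde q)-F(q)\|,\qquad c_{tc}<1, \tag{1.5}$$

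or a stronger variant. Related conditions are used in the product space in [5, 12]. Alternative hypotheses are range invariance of the derivative [7, 13] and Hölder stability [11]. These results on Newton-type methods are local. For discretized elliptic coefficient problems with exact data, Harrach [10] obtains global convergence by adding global search steps. Failure of the Gauss-Newton method for poor initial guesses in data assimilation is documented in [6].

Globally convergent methods designed specifically for nonlinear Cauchy problems are known, and they are the closest earlier work. One group inserts a Carleman weight with a large parameter into a least-squares functional for the differential equation. It includes Klibanov's convexification [15, 3], the Carleman contraction method [17] and the Carleman-Newton method [1]; see [4] for a related scheme for coefficient problems. A second group filters the spectral representation of the solution and solves the resulting nonlinear integral equation [16, 18].

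From these works we take the use of exponential weights to control a nonlinearity, and the device of cutting it off outside an a priori bound. What is new here is that a general-purpose iteration, with an unweighted functional and no globalization strategy, converges globally and at the optimal order. We know of no earlier result of this kind for a nonlinear, exponentially ill-posed problem.

## 2 The SQP-Approach to Cauchy Problems

Our first assumption says that $T$ controls the modes that decay with $t$, that the observation completes the Cauchy data at $t=1$, and that the known boundary condition can be met by the remaining modes. It is trivially satisfied if $T=E=I$ and $H_1=H$.

**Assumption 1.** There are a constant $c>0$ and a bounded linear operator $R:H\to P_-H$ such that

$$\|x\|\le c(\|Tx\|+\|P_-x\|)\quad\text{and}\quad x-Rx\in H_1\qquad\forall\,x\in H,$$

and $\|x\|\le c\|Ex\|$ for all $x\in H_1$.

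**Assumption 2.** The maps $g(t,\cdot):H\to H$ are Gâteaux-differentiable with $\|g_u(t,x)\|\le L$ for some $L>0$. For $u,v\in X$, the functions $g(\cdot,u)$ and $g_u(\cdot,u)v$ belong to $Y$. There are $K>0$, $\alpha\in[0,1)$ and $\gamma\in(0,1)$ such that the remainder

$$r(t,x)=g(t,x)+g_u(t,x)(\hat u(t)-x)-g(t,\hat u(t))$$

satisfies

$$\|r(t,x)\|\le K\|(1+|A|)^\alpha(x-\hat u(t))\|^{1+\gamma} \tag{2.1}$$

whenever the right-hand side is finite.

Neither $L$ nor $K$ has to be small. The mean value inequality gives

$$\|r(t,x)\|\le2L\|x-\hat u(t)\|. \tag{2.2}$$

We call the remainder *sublinear* if, in addition,

$$\|r(t,x)\|\le K\|x-\hat u(t)\|^{1-\gamma}\qquad\forall\,(t,x)\in[0,1]\times H. \tag{2.3}$$

In view of (2.2), this restricts only the growth for large $x$.

For our problem, Method 2 of [5] with geometric penalty parameters reads as follows.

**Method 1 (LMSQP).** Choose $(u_0,q_0)\in X\times Q$, $\beta_0>0$ and $\rho\in(0,1)$, and set $\beta_k=\beta_0\rho^k$. With $a_k(t)=g_u(t,u_k(t))$, let $(u_{k+1},q_{k+1})$ be the solution of

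$$\frac12\|Eu(1)-z^\delta\|^2+\frac{\beta_k}2\|q-q_k\|^2\to\min_{(u,q)\in X\times Q} \tag{2.4}$$

subject to

$$u'+Au=g(\cdot,u_k)+a_k(u-u_k),\qquad Tu(0)=q,\qquad u(1)\in b+H_1. \tag{2.5}$$

Throughout the paper we write

$$\beta_k=e^{-2\tau_k},\qquad \tau_k=\tau_0+k\omega,\qquad \omega=\tfrac12\log(1/\rho).$$

### 2.1 Estimates for the Linearized Equation

Let $\mathcal Lv=v'+Av-av$, where $a=g_u(\cdot,u)$ for an arbitrary $u\in X$. We need a stability estimate and a solvability estimate with the *same* weight. The first is a convexity estimate in the spirit of Agmon and Nirenberg [2], and the second uses a Green's operator of Lyapunov-Perron type.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold. There is $\Gamma\ge1$, depending only on $L,\tau_0,c,\|T\|,\|E\|,\|R\|$, such that the following holds for all $\tau\ge\tau_0$.*

*(i) If $\mathcal Lv=f\in Y$ and $v(1)\in H_1$, then*

$$\|v\|_\tau\le\Gamma\big(\|Tv(0)\|+e^\tau\|Ev(1)\|+|f|_\tau\big).$$

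*(ii) For every $f\in Y$ there is $v\in X$ with $\mathcal Lv=f$, $v(1)\in H_1$ and*

$$\|Tv(0)\|+e^\tau\|Ev(1)\|\le\Gamma|f|_\tau .$$

*Proof.* Set $\mu=8\pi L^2$, so that $L\int_{\mathbb R}e^{-\mu s^2/2}ds=\frac12$. Let $\Gamma_0=2e^{\mu/8}$ and $\tau_*=2L\Gamma_0\max\{c,\|R\|\}$. It suffices to treat $\tau\ge\tau_*$, since for $\tau_0\le\tau<\tau_*$ both assertions follow from those for $\tau_*$ at the cost of a factor $e^{\tau_*-\tau_0}$.

(i) We use the convex weight $\varphi(t)=\tau t-\frac\mu2t(1-t)$. Fix $t$. Apply (1.2) with $J=[\varphi'(t),\infty)$ and $t_0=0$, and with the complementary interval and $t_0=1$. In both cases the propagator from $s$ to $t$ has norm at most $e^{\varphi'(t)(s-t)}$. Since

$$\varphi(t)+\varphi'(t)(s-t)=\varphi(s)-\tfrac\mu2(t-s)^2,$$

we obtain

$$e^{\varphi(t)}\|v(t)\|\le\|v(0)\|+e^\tau\|v(1)\|+\int_0^1e^{-\mu(t-s)^2/2}e^{\varphi(s)}\big(\|f(s)\|+L\|v(s)\|\big)ds .$$

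The term containing $L$ is at most $\frac12\max e^\varphi\|v\|$. As $\tau t-\mu/8\le\varphi(t)\le\tau t$, it follows that

$$\|v\|_\tau\le\Gamma_0\big(\|v(0)\|+e^\tau\|v(1)\|+|f|_\tau\big). \tag{2.6}$$

Formula (1.2) also gives

$$\|P_-v(0)\|\le\|v(1)\|+|f|_\tau+L\|v\|_\tau/\tau .$$

We insert this and the two inequalities of Assumption 1 into (2.6). The resulting term $c\Gamma_0L\|v\|_\tau/\tau$ can be absorbed because $\tau\ge\tau_*$.

(ii) Now we use the concave weight $\varphi(t)=\tau t+\frac\mu2t(1-t)$. With $P(s)=P_{[\varphi'(s),\infty)}$, define

$$(\mathcal G_0f)(t)=\int_0^te^{(s-t)A}P(s)f(s)\,ds-\int_t^1e^{(s-t)A}(I-P(s))f(s)\,ds .$$

This function is continuous by dominated convergence, and it solves $v'+Av=f$. The kernel has norm at most $e^{\varphi'(s)(s-t)}$, so that

$$e^{\varphi(t)}\|(\mathcal G_0f)(t)\|\le\int_0^1e^{-\mu(t-s)^2/2}e^{\varphi(s)}\|f(s)\|\,ds .$$

Hence $a\mathcal G_0$ has norm at most $\frac12$ on $Y$ with the weight $e^\varphi$. The operator $\mathcal G=\mathcal G_0(I-a\mathcal G_0)^{-1}$ therefore satisfies $\mathcal L\mathcal Gf=f$ and $\|\mathcal Gf\|_\tau\le\Gamma_0|f|_\tau$.

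To meet the boundary condition, put $(Wf)(t)=e^{(1-t)A}R(\mathcal Gf)(1)$. Then

$$\|(Wf)(t)\|\le\|R\|\Gamma_0e^{-\tau}|f|_\tau,\qquad |aWf|_\tau\le\frac{L\|R\|\Gamma_0}{\tau}|f|_\tau\le\frac12|f|_\tau .$$

Since $\mathcal L(\mathcal G-W)=I+aW$, the function $v=(\mathcal G-W)(I+aW)^{-1}f$ solves $\mathcal Lv=f$. It satisfies $v(1)\in H_1$ and $\|v\|_\tau\le2\Gamma_0(1+\|R\|)|f|_\tau$, which proves (ii). □

### 2.2 Well-Posedness of the Quadratic Programming Problems

Let $\mathcal L_k$ be the operator $\mathcal L$ with $a=a_k$, and let $r_k=r(\cdot,u_k)$. The first and last conditions in (2.5) are equivalent to

$$\mathcal L_k(u-\hat u)=r_k,\qquad (u-\hat u)(1)\in H_1. \tag{2.7}$$

**Proposition 2.2.** *Under Assumptions 1 and 2, problem (2.4), (2.5) has a unique solution. Set*

$$y_k=\beta_k^{-1/2}\|Eu_{k+1}(1)-z^\delta\|,\qquad d_k=\big(\|q_{k+1}-q_k\|^2+y_k^2\big)^{1/2},$$

$$\Phi_k(v)=\langle q_{k+1}-q_k,Tv(0)\rangle+\beta_k^{-1}\langle Eu_{k+1}(1)-z^\delta,Ev(1)\rangle .$$

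*Then every $v\in X$ with $\mathcal L_kv\in Y$ and $v(1)\in H_1$ satisfies*

$$|\Phi_k(v)|\le\Gamma d_k|\mathcal L_kv|_{\tau_k}. \tag{2.8}$$

*Proof.* By (2.7) and Lemma 2.1(ii), the admissible states form a nonempty translate of the closed subspace

$$V_k=\{v\in X:\mathcal L_kv=0,\ v(1)\in H_1\}.$$

By Lemma 2.1(i), the map $v\mapsto(Tv(0),\beta_k^{-1/2}Ev(1))$ is an isomorphism from $V_k$ onto a closed subspace of $Q\times Z$. Thus (2.4), (2.5) is an orthogonal projection onto a closed affine subspace. It has a unique solution, and the optimality condition states that $\Phi_k$ vanishes on $V_k$.

Consequently $\Phi_k(v)=\Phi_k(\tilde v)$, where $\tilde v$ is the function provided by Lemma 2.1(ii) for $f=\mathcal L_kv$. The Cauchy-Schwarz inequality gives (2.8). □

## 3 Convergence Analysis

Assumptions 1 and 2 are in force throughout this section. We denote the errors by $v_k=u_k-\hat u$ and $h_k=q_k-\hat q$, and set

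$$S_k=\|h_k\|+\|v_k\|_{\tau_k},\qquad D_0=S_0,\qquad D_k=\max\{S_k,S_{k-1}\},\qquad \eta_k=\Gamma|r_k|_{\tau_k}.$$

Thus $S_k$ is the left-hand side of (1.1). The letter $C$ denotes constants that may depend on the problem, on $\beta_0$, on $\rho$ and on a bound for $D_0$. They never depend on iteration indices, on $\delta$ or on $z^\delta$.

The noise enters through

$$\delta_k=\frac{\delta}{\sqrt{\beta_k}},\qquad \sigma_k=\begin{cases}\delta_k&\text{if }y_k<2\delta_k,\\0&\text{otherwise,}\end{cases}\qquad N_k=\Big(\sum_{i<k}\sigma_i^2\Big)^{1/2}.$$

We have $N_k\le N_*\delta_k$ with $N_*=(e^{2\omega}-1)^{-1/2}$. An index $k$ is called *regular* if $N_k\le N_*$. In particular, $k$ is regular if $\delta_k\le1$, and all predecessors of a regular index are regular.

For $k\ge1$, (2.7) gives $v_k'+Av_k=a_{k-1}v_k+r_{k-1}$. By (2.2),

$$\|(v_k'+Av_k)(t)\|\le CD_ke^{-\tau_kt}. \tag{3.1}$$

### 3.1 Preliminary Results

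We begin with an energy estimate in which the linearization error enters quadratically.

**Lemma 3.1.** *Let $j<k$ and let $M\ge0$ satisfy $M^2\ge\|h_j\|^2+\sum_{i=j}^{k-1}(2\eta_i^2+\sigma_i^2)$. Then*

$$\|h_k\|^2+\frac12\sum_{i=j}^{k-1}d_i^2\le M^2,\qquad \|v_k\|_{\tau_{k-1}}\le5\Gamma M,\qquad S_k\le CM .$$

*Proof.* By (2.8), $\Phi_i(v_{i+1})\le d_i\eta_i$. On the other hand, (1.4) gives

$$2\Phi_i(v_{i+1})\ge\|h_{i+1}\|^2-\|h_i\|^2+d_i^2+y_i^2-2y_i\delta_i .$$

Since $2y_i\delta_i-y_i^2\le\sigma_i^2$ and $2d_i\eta_i\le\frac12d_i^2+2\eta_i^2$, we obtain

$$\|h_{i+1}\|^2+\tfrac12d_i^2\le\|h_i\|^2+2\eta_i^2+\sigma_i^2 .$$

Summation proves the first assertion. For $i=k-1$ we have $e^{\tau_i}\|Ev_k(1)\|\le y_i+\delta_i\le\frac32d_i+\sigma_i$. Lemma 2.1(i) therefore yields

$$\|v_k\|_{\tau_{k-1}}\le\Gamma\big(\|h_k\|+\tfrac32d_i+\sigma_i\big)+\eta_i\le5\Gamma M .$$

The last assertion follows from $\|v_k\|_{\tau_k}\le e^\omega\|v_k\|_{\tau_{k-1}}$. □

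The next lemma takes the place of the tangential cone condition. Estimate (3.4) is linear in $D_k$, however large $D_k$ is, and its coefficients are square summable. We set $p=\alpha(1+\gamma)/\gamma$.

**Lemma 3.2.** *If $k\ge1$ and $\tau=\tau_k\ge2$, then*

$$\|r_k(t)\|\le C\tau^{p\gamma}\big(D_ke^{-\tau t}\big)^{1+\gamma},\qquad \tfrac1\tau\le t\le1-\tfrac1\tau. \tag{3.2}$$

*Moreover, for every $k\ge0$, a bound*

$$\|r_k(t)\|\le C\|v_k(t)\|^{1-\gamma},\qquad 0\le t\le1, \tag{3.3}$$

*implies*

$$\eta_k\le C\varepsilon_kD_k,\qquad \varepsilon_k=\frac{\log(k+2)}{k+1}. \tag{3.4}$$

*Proof.* Apply (1.2) to $(I-P_-)v_k$ with $t_0=t-1/\tau$, and to $P_-v_k$ with $t_0=t+1/\tau$. Since $(1+|\lambda|)^\alpha e^{-s|\lambda|}\le Cs^{-\alpha}$ for $0<s\le1$, and $\alpha<1$, estimate (3.1) gives

$$\|(1+|A|)^\alpha v_k(t)\|\le C\tau^\alpha D_ke^{-\tau t}.$$

Now (3.2) follows from (2.1).

For the finitely many $k$ with $k=0$ or $\tau_k<2$, (3.4) follows from (2.2). For the other indices we may assume $D_k>0$. By (2.2), the two end intervals of length $1/\tau$ contribute at most $4LD_k/\tau$ to $|r_k|_\tau$.

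On the remaining interval we substitute $\xi=D_ke^{-\tau t}$, so that $e^{\tau t}dt=-D_k\tau^{-1}\xi^{-2}d\xi$. We use (3.2) for $\xi<\tau^{-p}$, (2.2) for $\tau^{-p}\le\xi\le1$, and (3.3) for $\xi>1$. This bounds the contribution by

$$\frac{CD_k}\tau\left(\tau^{p\gamma}\int_0^{\tau^{-p}}\xi^{\gamma-1}d\xi+\int_{\tau^{-p}}^1\frac{d\xi}\xi+\int_1^\infty\xi^{-1-\gamma}d\xi\right)=\frac{CD_k}\tau\Big(\frac2\gamma+p\log\tau\Big).$$

As $\tau=\tau_0+k\omega$, this proves (3.4). □

If the remainder is sublinear, then (3.3) holds by definition. We next show that a sufficiently fast decrease of $\beta_k$ enforces (3.3) without any growth condition.

**Lemma 3.3.** *Let $\rho<\rho_0:=\exp(-30L\Gamma^2)$. Then $D_k\le C$ and (3.3) holds for all regular $k$.*

*Proof.* Define

$$M_k^2=1+D_0^2+\sum_{i<k}(2\eta_i^2+\sigma_i^2),\qquad m_k=\log M_k,\qquad x_k=\frac{\sqrt2\,\eta_k}{M_k}.$$

By Lemma 3.1, $D_k\le CM_k$. Since $M_k\ge1$,

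$$m_{k+1}-m_k\le\tfrac12\log(1+x_k^2)+\tfrac12\sigma_k^2. \tag{3.5}$$

By (2.2), $x_k\le C$. Thus $m_k$ is bounded for the regular indices up to any fixed $k_0$, and it remains to consider large $k$.

Put $s_k=\min\{1,(m_k+p\log\tau_k)/\tau_k\}$. On $[0,s_k]$ we use the bound

$$\|r_k(t)\|\le10L\Gamma M_ke^{-\tau_{k-1}t},$$

which follows from (2.2) and Lemma 3.1. The interval $[s_k,1]$ contributes at most $CM_k/\tau_k$ to $|r_k|_{\tau_k}$. Indeed, the end intervals are treated as in Lemma 3.2, and on the rest we integrate (3.2), using $e^{-\tau_ks_k}=M_k^{-1}\tau_k^{-p}$ if $s_k<1$. Hence

$$x_k\le\kappa(e^{\omega s_k}-1)+\frac Ck,\qquad \kappa=\frac{10\sqrt2\,L\Gamma^2}{\omega}<1. \tag{3.6}$$

The function $\psi(s)=\log(1-\kappa+\kappa e^{\omega s})$ is convex, with $\psi(0)=0$ and $0<\psi(1)<\omega$. Fix $\theta$ with $\psi(1)/\omega<\theta<1$. Then $\psi(s)\le\psi(1)s$ on $[0,1]$, and $\psi(1)/\tau_k\le\theta/k$ for large $k$. Using $\frac12\log(1+x_k^2)\le\log(1+x_k)$ in (3.5), we find

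$$m_{k+1}\le\Big(1+\frac\theta k\Big)m_k+C\frac{\log k}k+\sigma_k^2 .$$

The products $\prod_{1\le i<k}(1+\theta/i)$ are comparable to $k^\theta$, and $\sum_k k^{-1-\theta}\log k<\infty$. Therefore $m_k\le Ck^\theta$ for regular $k$.

We now return to (3.5) and use $\log(1+x_k^2)\le x_k^2$ instead. By (3.6), $x_k\le C(m_k+\log k)/k$, so that

$$m_{k+1}-m_k\le Ck^{\theta-2}(m_k+\log k)+\sigma_k^2 .$$

Since $\theta<1$, the discrete Gronwall inequality gives $m_k\le C$ for regular $k$. Hence $D_k\le C$ and $\|v_k(t)\|\le C$, and (3.3) follows from (2.2). □

For the rest of this section we assume that the remainder is sublinear or that $\rho<\rho_0$. In both cases, (3.4) holds for all regular $k$. This fact and the Lipschitz bound are all that we shall use about the nonlinearity.

**Lemma 3.4.** *If $k$ is regular and $j\le k$, then*

$$D_k^2+\sum_{i=j}^{k-1}d_i^2\le C(D_j^2+N_k^2).$$

*Proof.* For $j\le\ell\le k$ put $M_\ell^2=D_j^2+\sum_{i=j}^{\ell-1}(2\eta_i^2+\sigma_i^2)$. Lemma 3.1 gives $D_\ell\le CM_\ell$. By (3.4),

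$$M_{\ell+1}^2\le(1+C\varepsilon_\ell^2)M_\ell^2+\sigma_\ell^2 .$$

As $\sum\varepsilon_\ell^2<\infty$, we obtain $M_k^2\le C(D_j^2+N_k^2)$. The assertion follows from Lemma 3.1. □

To pass from boundedness to strong convergence we expand $\|h_\ell\|^2$ along the preceding steps, an idea that goes back to [9]. Let

$$\chi_\ell=\|P_{(\tau_\ell/2,\infty)}T^*h_0\| .$$

This sequence decreases to zero, and $\chi_\ell=O(\ell^{-\nu})$ if $T^*h_0\in\mathcal D(|A|^\nu)$.

**Lemma 3.5.** *For $\ell\ge1$,*

$$\|h_\ell\|^2\le CD_\ell\Big(\chi_\ell+\frac1\ell+\sum_{i<\ell}\frac{d_i}{\ell-i}\Big).$$

*Proof.* We have

$$\|h_\ell\|^2=\langle T^*h_0,v_\ell(0)\rangle+\sum_{i<\ell}\langle q_{i+1}-q_i,h_\ell\rangle .$$

By (3.1), $\|(\mathcal L_iv_\ell)(t)\|\le CD_\ell e^{-\tau_\ell t}$, and hence $|\mathcal L_iv_\ell|_{\tau_i}\le CD_\ell/(\ell-i)$. The second term in $\Phi_i(v_\ell)$ is bounded by $\|E\|d_iD_\ell e^{-\omega(\ell-i)}$. Thus (2.8) gives

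$$|\langle q_{i+1}-q_i,h_\ell\rangle|\le CD_\ell\frac{d_i}{\ell-i}.$$

For the remaining term, let $\tau_\ell\ge1$ and $P=P_{(-\infty,\tau_\ell/2]}$. From (1.2) with $t_0=1$, $t=0$, and from (3.1), we get

$$\|Pv_\ell(0)\|\le CD_\ell\big(e^{-\tau_\ell/2}+2/\tau_\ell\big)\le CD_\ell/\ell .$$

Consequently $|\langle T^*h_0,v_\ell(0)\rangle|\le CD_\ell(\chi_\ell+1/\ell)$. For the finitely many $\ell$ with $\tau_\ell<1$, this holds after enlarging $C$. □

### 3.2 Global Convergence

**Theorem 3.6 (Global Convergence).** *Let Assumptions 1 and 2 hold and let $\beta_0>0$. Suppose that*

*(a) the remainder is sublinear and $\rho\in(0,1)$ is arbitrary, or*

*(b) $\rho<\rho_0=\exp(-30L\Gamma^2)$, with $\Gamma$ from Lemma 2.1.*

*Then for every $(u_0,q_0)\in X\times Q$ there are a constant $C$ and a nonincreasing sequence $\vartheta_k\to0$, both independent of $\delta$ and $z^\delta$, such that the LMSQP iterates satisfy (1.1) whenever $\delta^2\le\beta_k$. In particular, $(u_k,q_k)\to(\hat u,\hat q)$ in $X\times Q$ for exact data.*

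*If in addition*

$$T^*(q_0-\hat q)\in\mathcal D(|A|^\nu)\qquad\text{for some }0<\nu\le1, \tag{3.7}$$

*then one can take $\vartheta_k=O(k^{-\nu})$.*

*Proof.* For $n\ge1$ let $\Theta_n=1/n+\sup D_k$, where the supremum is taken over all $\delta\ge0$, all data satisfying (1.4), and all $k\ge n$ with

$$\delta_k\le\frac1{k+1}. \tag{3.8}$$

By Lemma 3.4 with $j=0$, the sequence $\Theta_n$ is finite, and it is nonincreasing. Note that (3.8) passes from $k$ to all smaller indices.

Let $n=2^m\ge2$, and let $k\ge4n$ satisfy (3.8). Then $N_k\le C/n$. We look for an index $\ell\in[2n,3n)$ at which the sum in Lemma 3.5 is small. By the Cauchy-Schwarz inequality and Lemma 3.4,

$$\frac1n\sum_{\ell=2n}^{3n-1}\sum_{i=n}^{\ell-1}\frac{d_i}{\ell-i}\le\frac{C\log n}n\sum_{i=n}^{3n-1}d_i\le C\frac{\log n}{\sqrt n}\,\Theta_n .$$

Choose $\ell$ such that the inner sum does not exceed this average. For the indices $i<n$ we use $\ell-i\ge n$ and apply Lemma 3.4 on each dyadic block. Since $d_0\le C\le C\Theta_1$, this gives

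$$\sum_{i<n}\frac{d_i}{\ell-i}\le\frac Cn\sum_{j=0}^{m-1}2^{j/2}\Theta_{2^j}.$$

Lemma 3.5 now yields $\|h_\ell\|^2\le C\Theta_n\Xi_n$, where

$$\Xi_n=\chi_n+\frac{\log n}{\sqrt n}\,\Theta_n+\frac1n\sum_{j=0}^{m-1}2^{j/2}\Theta_{2^j}\ \ge\ \frac1n .$$

We restart the estimates at $\ell$. Lemma 3.4, Lemma 3.1 with $j=\ell$, and (3.4) give

$$D_k\le C(D_{\ell+2}+N_k)\le C\big(\|h_\ell\|+\eta_\ell+\eta_{\ell+1}+N_k\big)\le C\big(\sqrt{\Theta_n\Xi_n}+\Xi_n\big).$$

Taking the supremum and using Young's inequality, we arrive at

$$\Theta_{4n}\le\tfrac18\Theta_n+C\,\Xi_n. \tag{3.9}$$

Since $\Theta_n$ is bounded, $\Xi_n\to0$. Hence (3.9) implies $\Theta_n\to0$.

Now assume (3.7). If $\Theta_n=O(n^{-\lambda})$ for some $\lambda\ge0$, then $\Xi_n=O(n^{-\lambda'})$ with $\lambda'=\min\{\nu,\lambda+2/5\}$. Because $4^{\lambda'}/8\le1/2$, (3.9) gives $\Theta_n=O(n^{-\lambda'})$. Starting from $\lambda=0$, three such steps show that $\Theta_n=O(n^{-\nu})$.

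Finally, let $k$ be any index with $\delta_k\le1$, and put $j=\lfloor k/2\rfloor$. Then $\delta_j\le e^{-\omega j}\le1/(j+1)$ once $k$ exceeds a number depending only on $\omega$. For these $k$, Lemma 3.4 gives

$$S_k\le C(\Theta_{\lfloor k/2\rfloor}+\delta_k).$$

For the finitely many other $k$ it gives $S_k\le C$. This proves (1.1) and the rate. □

### 3.3 Stopping Rules for Noisy Data

**Corollary 3.7 (A Priori Stopping).** *Under the hypotheses of Theorem 3.6, let $k_*(\delta)\to\infty$ and $\delta^2/\beta_{k_*}\to0$ as $\delta\to0$. Then $(u_{k_*},q_{k_*})\to(\hat u,\hat q)$ in $X\times Q$.*

*If (3.7) holds and $k_*$ is the last index with $\beta_{k_*}\ge\delta^2|\log\delta|^{2\nu}$, then $k_*=O(|\log\delta|)$ and, for small $\delta$ and all $t\in[0,1]$,*

$$\|q_{k_*}-\hat q\|\le C|\log\delta|^{-\nu},\qquad \|u_{k_*}(t)-\hat u(t)\|\le C\delta^t|\log\delta|^{-\nu(1-t)}. \tag{3.10}$$

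*Here $C$ also depends on the norm of $T^*h_0$ in $\mathcal D(|A|^\nu)$.*

*Proof.* Both assertions follow from (1.1). In the second case, $k_*$ is comparable to $|\log\delta|$ and $\sqrt{\beta_{k_*}}$ is comparable to $\delta|\log\delta|^\nu$. □

The discrepancy principle needs a safeguard, because an infeasible state can fit the data without being close to $\hat u$. We impose a minimal number of steps.

**Corollary 3.8 (Discrepancy Principle).** *Under the hypotheses of Theorem 3.6, and for small $\delta>0$, let $m$ be the last index with $\beta_m\ge\delta$. Let $k_*$ be the first index $k\ge m$ with $\|Eu_k(1)-z^\delta\|\le2\delta$. Then $k_*=O(|\log\delta|)$ and $(u_{k_*},q_{k_*})\to(\hat u,\hat q)$ as $\delta\to0$. If (3.7) holds, then $\|q_{k_*}-\hat q\|=O(|\log\delta|^{-\nu})$.*

*Proof.* We have $\delta_m\le\sqrt\delta$, and $m$ is comparable to $|\log\delta|$. Let $m\le k<k_*$. Then $\sigma_i=0$ for $m-1\le i<k$. Hence $N_k\le N_*\sqrt\delta$, and $k$ is regular. Lemma 3.4 and (1.1) give

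$$2\delta_{k-1}<y_{k-1}\le d_{k-1}\le C(D_{m-1}+\sqrt\delta)\le C(\vartheta_{m-2}+\sqrt\delta).$$

Since $\delta_k$ grows geometrically, $k_*$ is finite and of order $O(|\log\delta|)$. Taking $k=k_*-1$ shows that $\delta_{k_*}\le C(\vartheta_{m-2}+\sqrt\delta)$, and this also holds if $k_*=m$. The assertions now follow from (1.1). □

## 4 Applications

In the applications, $g$ is built from a pointwise nonlinearity $G(t,x,\xi)$ on a spatial domain of finite measure. We assume that $G$ is measurable, that $G(\cdot,\cdot,0)$ is bounded, and that

$$G_\xi\ \text{ is bounded and Lipschitz in }\xi,\text{ uniformly in }(t,x). \tag{4.1}$$

The superposition operator is then Gâteaux-differentiable on $L^2$ with bounded derivative. Its pointwise Taylor remainder is bounded by

$$C\min\{|\xi-\hat\xi|,|\xi-\hat\xi|^2\}\le C|\xi-\hat\xi|^{1+\gamma}.$$

Thus (2.1) follows from an embedding into $L^{2+2\gamma}$.

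Suppose in addition that $G$ is the sum of an affine function of $\xi$ and a function that vanishes for $\xi$ outside a fixed ball. Then the remainder is bounded pointwise by $C(1+|\hat\xi|)$, and hence uniformly in $L^2$. Together with (2.2), this gives (2.3).

Any smooth nonlinearity can be brought into this form if a pointwise bound for $\hat\xi$ is known. One multiplies it by a smooth cut-off that equals one on the known range, and applies the method to the modified equation, which has the same exact solution.

### 4.1 Semilinear Elliptic Cauchy Problems

Let $\Sigma$ be a compact Riemannian manifold without boundary. Consider

$$-w_{tt}-\Delta_\Sigma w=G(t,x,\xi)\ \text{ in }(0,1)\times\Sigma,\qquad w(0)=q,\qquad w_t(1)=\phi, \tag{4.2}$$

with known flux $\phi$ and observation $z=w(1)$. We take $Q=Z=H^s(\Sigma)$ and treat two cases:

- $s=0$ and $\xi=w$;
- $s=1$ and $\xi=(w,w_t,\nabla_\Sigma w)$.

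The exact solution is assumed to lie in $H^{1+s}((0,1)\times\Sigma)$. No monotonicity of $G$ is required, so the linearized boundary value problems may be singular.

Let $\Lambda=(1-\Delta_\Sigma)^{1/2}$ and $u_\pm=\frac12(w\mp\Lambda^{-1}w_t)$. Then $w=u_++u_-$ and $w_t=\Lambda(u_--u_+)$. Problem (4.2) takes the form (1.3) in $H=H^s(\Sigma)^2$, with

$$A=\begin{pmatrix}\Lambda&0\\0&-\Lambda\end{pmatrix},\qquad g=\frac12\begin{pmatrix}\Lambda^{-1}(w+G)\\-\Lambda^{-1}(w+G)\end{pmatrix},\qquad Tu=Eu=u_++u_-,$$

and $H_1=\{u_+=u_-\}$. Assumption 1 holds with $Ru=(0,u_--u_+)$.

The map $u\mapsto\xi$ is bounded from $H$ to $L^2$, and from $\mathcal D(|A|^{1/2})$ to $H^{1/2}$. Since $H^{1/2}\subset L^{2+2\gamma}$ for small $\gamma$, Assumption 2 holds with $\alpha=1/2$. Hence Theorem 3.6 and its corollaries apply. Condition (3.7) means that $q_0-\hat q\in H^{s+\nu}(\Sigma)$.

The results also apply to every bounded, doubly connected plane domain with smooth boundary, with Cauchy data on one boundary component. Such a domain is conformally equivalent to $(0,1)\times\Sigma$ for a circle $\Sigma$ of suitable length, by a map that is smooth up to the boundary. The transformation preserves the hypotheses on $G$ and replaces the norms of $Q$ and $Z$ by equivalent ones.

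**Remark 4.1.** If $s=1$ and $G$ depends only on $(t,x,w)$, then every $\rho\in(0,1)$ is allowed under (4.1) alone. Indeed, let $k\ge1$ and $\tau_k\ge1$. Integrating $\partial_t(w_k-\hat w)$ from $t$ to $1$ gives

$$\|r_k(t)\|\le C\|w_k(t)-\hat w(t)\|_{L^2}\le CS_k\big(e^{-\tau_k}+e^{-\tau_kt}/\tau_k\big).$$

Thus $\eta_k\le CS_k/\tau_k$, and (3.4) holds directly. This covers $-\Delta w=\sin w$, for example, without a cut-off.

**Remark 4.2.** The rates (3.10) cannot be improved, even for linear problems. Take $s=0$, $G=-w$ and $\phi=0$, and let $\zeta$ be a normalized eigenfunction of $\Lambda$ with large eigenvalue $\lambda$. The two solutions

$$w=\pm\lambda^{-\nu}\,\frac{\cosh(\lambda(1-t))}{\cosh\lambda}\,\zeta$$

satisfy $\|\Lambda^\nu w(0)\|=1$. Both are compatible with the data $z^\delta=0$ at the noise level $\delta=\lambda^{-\nu}/\cosh\lambda$. Their distance at $t$ is comparable to $\delta^t|\log\delta|^{-\nu(1-t)}$, so no method has a worst-case error of smaller order.

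### 4.2 Inverse Robin Problems

In corrosion detection, the state satisfies $-w_t+\kappa w=0$ on the inaccessible boundary $t=0$, and the coefficient $\kappa$ is sought. Let $\Sigma$ be a circle, let $s=1$, and assume that $\hat w(0)$ has no zeros.

Run the iteration of Section 4.1 with one of the stopping rules of Section 3.3. Then $w_{k_*}(0)\to\hat w(0)$ in $H^1(\Sigma)\subset C(\Sigma)$, and $\partial_tw_{k_*}(0)\to\partial_t\hat w(0)$ in $L^2(\Sigma)$. Hence the quotient $\partial_tw_{k_*}(0)/w_{k_*}(0)$ converges to $\kappa$ in $L^2(\Sigma)$ for every initial guess. Under (3.7), the rate is $|\log\delta|^{-\nu}$ for the rules that give this rate in Section 3.3.

### 4.3 Identification of Initial States

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and consider the system

$$\partial_tu^i-\operatorname{div}(\kappa_i(x)\nabla u^i)=G^i(t,x,u),\qquad i=1,\dots,n,$$

with homogeneous Dirichlet or Neumann conditions. The coefficients $\kappa_i$ are bounded and uniformly positive. The parameter is $u(0)$, and $u(1)$ is observed.

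We take $H=H_1=Q=Z=L^2(\Omega)^n$, $T=E=I$ and $R=0$. Since $\mathcal D(A^{1/2})\subset H^1(\Omega)^n$, both assumptions hold with $\alpha=1/2$ and small $\gamma$, and the results of Section 3 apply. Any other finite observation time reduces to this case by scaling.

## 5 Comparison with the Feasible Path

The following examples satisfy hypothesis (a) of Theorem 3.6. The first shows that the class is not covered by the tangential cone condition, even locally. The second shows that global convergence is lost if the iterates are forced to solve the state equation.

**Example 5.1.** In (4.2), let $\Sigma=\mathbb R/2\pi\mathbb Z$, $s=0$, $\phi=0$ and $G=G_0(w)-w$. Here $G_0$ is smooth with compact support, $|G_0'|\le\frac12$, and $G_0(w)=w^2$ near zero. The inverse of $1-\Delta$ with homogeneous boundary conditions has norm at most one in $L^2$ and in $L^\infty$. Thus $F:q\mapsto w(1)$ is well-defined, and $F(0)=0$.

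For $q^n=n^{-3}\cos nx$ and $\lambda=\sqrt{1+n^2}$, we have uniformly

$$w=n^{-3}\,\frac{\cosh(\lambda(1-t))}{\cosh\lambda}\cos nx+O(n^{-6}).$$

The first term solves the problem linearized at zero, so $\|F'(0)q^n\|=O(e^{-n})$. Testing the nonlinear equation with $\sinh t$ gives

$$\cosh(1)\int_\Sigma F(q^n)\,dx=\int_0^1\!\!\int_\Sigma\sinh(t)\,G_0(w)\,dx\,dt\ge c_0n^{-8}-O(n^{-9})$$

with $c_0>0$. Consequently

$$\frac{\|F(q^n)-F(0)-F'(0)q^n\|}{\|F(q^n)-F(0)\|}\to1,$$

and (1.5) fails in every neighborhood of zero.

**Example 5.2.** Let $H=H_1=Q=Z=\mathbb R$, $A=0$ and $T=E=1$. Given $\beta_0$, put $c_0=\sqrt{10\beta_0}$. Choose a smooth, odd, increasing diffeomorphism $F$ of $\mathbb R$ with $F(q)=q$ for large $|q|$ and $F(q)=c_0(q+1)$ on $[\frac34,\frac54]$. The relation

$$g\big(t,(1-t)q+tF(q)\big)=F(q)-q$$

defines a smooth function $g$ with compact support, for which the parameter-to-output map is $F$. Let $\hat q=0$ and $\delta=0$.

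For $q_k\in[\frac34,\frac54]$, the Levenberg-Marquardt method on the feasible path, with the same parameters $\beta_k$, gives

$$q_{k+1}=q_k-\frac{F'(q_k)F(q_k)}{F'(q_k)^2+\beta_k}=-1+\frac{\beta_k(q_k+1)}{c_0^2+\beta_k}\in\Big[-1,-\frac34\Big].$$

By symmetry, its iterates alternate forever between $[\frac34,\frac54]$ and $[-\frac54,-\frac34]$. The LMSQP iterates converge to zero for every initial guess, by Theorem 3.6.

## 6 Conclusions and Outlook

For semilinear Cauchy problems satisfying the hypotheses of Theorem 3.6, the LMSQP method is a regularization method from every initial guess. Under (3.7), it reaches the optimal order of accuracy after $O(|\log\delta|)$ linear-quadratic subproblems. Leaving the feasible path can therefore change the domain of convergence, and not only the cost of a step.

The results have several limits. The constants are not meant to be sharp. In particular, our bound for $\Gamma$ contains the factor $e^{\pi L^2}$, and a long transient phase is not excluded. We do not know whether the restriction $\rho<\rho_0$ is necessary for general Lipschitz nonlinearities.

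The proof also depends on stability and solvability holding with the same weight, which we obtained from the product structure of the equation. General domains for the elliptic problem in three dimensions, quasilinear equations and unknown interior coefficients are not covered. Neither is the variant with the exact Hessian of the Lagrangian that was also proposed in [5].
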